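# Minimax Estimation of the Drift Coefficient of a Wright–Fisher Type Diffusion from Unbiased Measurements at a Fixed Sampling Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-averaging estimates the drift of a diffusion without a model for the measurement errors. It needs little more than centered, independent errors of bounded variance, but the sampling interval $\Delta$ must tend to zero. We ask what this minimal knowledge of the errors is worth when $\Delta$ stays bounded away from zero.

We answer the question for stationary diffusions of Wright–Fisher type on a bounded interval, with a drift of smoothness $\beta\ge2$ and a squared diffusion coefficient of smoothness $\beta+1$. Given the path, the errors are independent and centered with bounded variance. Their unknown laws may depend on time and on the state. From $n$ observations, the minimax error for the drift at an interior point has the exact order $(1+\Delta^{-1}\log n)^{-\beta/3}$. For the squared diffusion coefficient the exponent is $(\beta+1)/3$. The lower bounds already hold for binomial sampling of fixed size, and the lower bound for the drift holds even when the diffusion coefficient is known.

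# Chapter 1. Introduction

Lee (2014) estimates the drift of a stationary diffusion

$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t \tag{1.1}$$

from $Y_{i\Delta}=X_{i\Delta}+\varepsilon_{i\Delta}$, $i=1,\dots,n$. His assumption on the errors is unusually weak, since each error may have its own unknown law. There is then no error distribution to estimate and deconvolve. He removes the errors by averaging blocks of $r$ observations, which requires both $r\to\infty$ and $r\Delta\to0$.

When $\Delta$ is fixed, these two requirements conflict. We ask how accurately the drift can then be recovered from the unbiasedness of the measurements. This chapter collects the known facts that we use. The literature is reviewed in Section 2.1.

## 1.1 Smoothness Classes

For $g$ on $[-1,1]$, put $G(\theta)=g(\cos\theta)$. For $\gamma>0$, let $l$ be the largest integer strictly below $\gamma$. Define $\|g\|_\gamma$ as the maximum of $\|G^{(j)}\|_\infty$, $j\le l$, and the Hölder constant of order $\gamma-l$ of $G^{(l)}$. Every ordinary $C^\gamma$ function on $[-1,1]$ has finite norm, and away from $\pm1$ the two notions of smoothness agree.

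We use the product inequality (Hörmander, 1976, Theorem A.7)

$$\|g_1g_2\|_\gamma\le C\big(\|g_1\|_\infty\|g_2\|_\gamma+\|g_1\|_\gamma\|g_2\|_\infty\big). \tag{1.2}$$

We have $g'=-G'/\sin\theta$, where $G'$ vanishes at $0$ and $\pi$, and $(1-x^2)g''=G''+xg'$. Hence

$$\|g'\|_\infty\le C\|g\|_2,\qquad \|(1-x^2)g'\|_\gamma\le C\|g\|_{\gamma+1},\qquad \|g'\|_\gamma+\|(1-x^2)g''\|_\gamma\le C\|g\|_{\gamma+2}. \tag{1.3}$$

Fix an even Schwartz function $K$ whose Fourier transform is supported in $[-1,1]$ and equals 1 near 0. Let $K_\omega=\omega K(\omega\,\cdot)$ for $\omega\ge1$. The formula $g_\omega(\cos\theta)=(K_\omega*G)(\theta)$ defines a polynomial $g_\omega$ with

$$\|g-g_\omega\|_\infty\le C\omega^{-\gamma}\|g\|_\gamma,\qquad \|g_\omega\|_{\gamma+j}\le C\omega^j\|g\|_\gamma\quad(j=0,1,2). \tag{1.4}$$

## 1.2 Diffusions on an Interval

**Theorem 1.1 (Ethier and Kurtz, 1986, Theorem 8.2.1)** *Let $\sigma^2\in C^2[-1,1]$ be nonnegative with $\sigma^2(\pm1)=0$. Let $\mu$ be Lipschitz with $\mu(1)\le0\le\mu(-1)$. Then the closure of $Lu=\frac12\sigma^2u''+\mu u'$, defined on $C^\infty[-1,1]$, generates a Feller semigroup on $C[-1,1]$.*

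The corresponding process is the solution of (1.1) in $[-1,1]$. Given its initial distribution, it is unique in law.

## 1.3 Fredholm Determinants

A trace class operator $T$ with eigenvalues $a_j$ and singular values $s_j$ has the determinant $\det(I-T)=\prod_j(1-a_j)$. The determinant is multiplicative, and $\sum_j|a_j|\le\sum_js_j$.

**Theorem 1.2 (Gohberg and Krein, 1969, Chapter IV and Theorem V.5.1)** *The functions $\det(I-\zeta T)$ and $\det(I-\zeta T)(I-\zeta T)^{-1}$ are entire in $\zeta$. The modulus of the first and the operator norm of the second are at most $\prod_j(1+|\zeta|s_j)$.*

## 1.4 Forgetting in Hidden Markov Models

**Lemma 1.1 (Douc, Moulines, and Rydén, 2004, Lemma 1 and Corollary 1)** *Suppose that the hidden chain has a transition density with values in $[c,1/c]$ with respect to a probability measure. Then the conditional law of the state at time $N+1$, given the observations at times $1,\dots,N$, changes by at most $(1-c^2)^N$ in total variation when the law of the first state is changed.*

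# Chapter 2. Estimation of the Coefficients from Unbiased Measurements

## 2.1 Introduction

For noisy data with $\Delta\to0$, Schmisser (2011) and Lee (2014) estimate the drift from block averages. Maillet and Szymanski (2024) use pre-averaging to estimate the invariant density. Lee motivates the condition $\Delta\to0$ by aliasing. Without errors, however, reversibility excludes aliasing (Hansen and Scheinkman, 1995), and Gobet, Hoffmann, and Reiß (2004) obtain polynomial minimax rates at fixed $\Delta$ for reflected scalar diffusions.

With errors and fixed $\Delta$, the data come from a hidden Markov model with a continuous state. Hu and Shum (2012) identify such models under injectivity conditions on conditional expectation operators. Gassiat, Le Corff, and Lehéricy (2020) prove identifiability up to translation, and consistency, when the errors have an unknown common law and are independent of the signal. Their 2022 paper studies logarithmic rates for density deconvolution, again with errors independent of the signal.

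We require only that the errors be centered *given the path*, as Jacod et al. (2009) do for high-frequency data. This includes Lee's errors and unbiased random rounding. It also includes binomial samples from a Wright–Fisher diffusion, a standard model for allele frequency data that is usually analyzed parametrically (see Sant et al., 2025). With $b$ trials per sample, the marginal law of an observation reveals only $b$ moments of the state. Lee and Kennedy (2026) study this limitation for independent states. In our setting all further information must come from the dynamics.

We determine the minimax rate under this error assumption. Here is a heuristic for its exponent. Each unbiased measurement supplies one factor of $X$, so resolving the scale $1/k$ takes a product of about $k$ measurements. Between consecutive measurements, the diffusion damps a component of degree $j$ by about $e^{-c\Delta j^2}$. The total damping is $e^{-c'\Delta k^3}$, which is detectable only when $\Delta k^3\lesssim\log n$.

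Section 2.2 states the result, Section 2.3 compares it with earlier work, and Section 2.4 proves it.

## 2.2 Statement of the Main Result

Fix $\beta\ge2$, $M\ge3$, $\tau>0$, $\Delta_0>0$ and a compact interval $J\subset(-1,1)$. Positive constants $c$ and $C$ depend only on these quantities and may change from line to line.

**Assumption 2.1** *The process $X$ is the stationary solution of (1.1) in $[-1,1]$ with $\sigma^2(x)=(1-x^2)v(x)$. The pair $(\mu,v)$ belongs to the class $\Sigma$ defined by*

$$\|\mu\|_\beta\le M,\qquad\|v\|_{\beta+1}\le M,\qquad v\ge1/M,\qquad\mu(-1)\ge1/M,\qquad\mu(1)\le-1/M .$$

The identities preceding (1.3) show that $\mu$ is Lipschitz and $\sigma^2\in C^2[-1,1]$, so Theorem 1.1 applies. The stationary density is $f\propto\sigma^{-2}\exp\int_0^x2\mu/\sigma^2$. Up to an affine change of state and the choice of $M$, the class contains the Wright–Fisher diffusions with two-way mutation and smooth frequency-dependent selection.

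**Assumption 2.2** *Given the path $X$, the errors $\varepsilon_{i\Delta}$ are independent, with $\mathbb E(\varepsilon_{i\Delta}\mid X)=0$ and $\mathbb E(\varepsilon_{i\Delta}^2\mid X)\le\tau^2$.*

By *binomial sampling* we mean the following special case. Each $Y_{i\Delta}$ is the average of $b=\lceil\tau^{-2}\rceil$ conditionally independent signs, each equal to $+1$ with probability $(1+X_{i\Delta})/2$. For $\tau\ge1$, an observation is a single bit.

Our estimator uses products of measurements at distinct times, which remain unbiased however far the process moves between them.

**Definition 2.1** *For a word $e\in\{0,1\}^N$, let*

$$m(e)\equiv\mathbb E\prod_{i=1}^NX_{i\Delta}^{e_i},\qquad \hat m(e)\equiv\frac1{n-N+1}\sum_{j=0}^{n-N}\prod_{i=1}^NY_{(j+i)\Delta}^{e_i},$$

*except that $\hat m(e)\equiv0$ if $N>n/2$. With $\rho\equiv1/(4+4\tau)$, define*

$$d(m,m')\equiv\sum_{N\ge1}\rho^N\sum_{e\in\{0,1\}^N}|m(e)-m'(e)|.$$

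**Definition 2.2** *Let $(\hat\mu,\hat v)\in\Sigma$ be a pair whose moments minimize the distance $d$ to $\hat m$ over $\Sigma$, to within $n^{-1/2}$. Let $\hat\sigma^2(x)\equiv(1-x^2)\hat v(x)$.*

A measurable choice exists, because the moment families have a countable $d$-dense subset.

**Theorem 2.1** *Let $n\ge2$, $\Delta\ge\Delta_0$ and*

$$h_n\equiv\Big(1+\frac{\log n}{\Delta}\Big)^{-1/3}.$$

1. *Under Assumptions 2.1 and 2.2,*
$$\mathbb E\sup_J|\hat\mu-\mu|^2\le Ch_n^{2\beta},\qquad \mathbb E\sup_J|\hat\sigma^2-\sigma^2|^2\le Ch_n^{2\beta+2}.$$

2. *Under Assumption 2.1 and binomial sampling, for every $x\in J$ and every statistic $Z$,*
$$\sup_\Sigma\mathbb E|Z-\mu(x)|^2\ge c\,h_n^{2\beta},\qquad \sup_\Sigma\mathbb E|Z-\sigma^2(x)|^2\ge c\,h_n^{2\beta+2}.$$
*The first inequality remains true if the supremum is restricted to $v\equiv1$.*

In particular, for sampling intervals $\Delta_n\ge\Delta_0$, an estimator of $\mu(x)$ that is uniformly consistent under the two assumptions exists if and only if $\Delta_n=o(\log n)$.

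## 2.3 Comparison to the Existing Results

Conclusion 1 allows all the errors of Lee (2014) and does not need $\Delta\to0$. Its state space is a bounded interval, whereas his is the real line. Conclusion 2 uses errors that depend on the state, so it is not a lower bound for his smaller class of errors.

The hidden Markov results of Section 2.1 do not cover our setting. Injectivity fails when a continuous state is observed through finitely many values, and our errors need be neither identically distributed nor independent of the signal. To our knowledge, no rate was previously available in this setting. The two bounds match up to constants. Thus, for the order of the risk, unknown and changing error laws are no worse than the known binomial law, and knowing $\sigma$ does not help.

The proof adapts several existing ideas. Moments of a finite hidden Markov model are matrix products with rational generating functions. This structure underlies spectral learning (Hsu, Kakade, and Zhang, 2012), and we replace its finite determinants by Fredholm determinants. Recovering the generator from the transition operator by functional calculus follows Hansen and Scheinkman (1995) and Gobet, Hoffmann, and Reiß (2004). The lower bound combines Le Cam's two-point method with the Floquet–Bloch decomposition of a periodic operator.

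## 2.4 Proof of Theorem 2.1

### 2.4.1 Structure of the proof

We work in $L^2(f)$, with norm $\|\cdot\|$ and inner product $\langle u_1,u_2\rangle=\int\bar u_1u_2f$. The letter $x$ denotes both the identity function and multiplication by it. Let $H=-L$ and $P=e^{-\Delta H}$, so that $Hx=-\mu$ and $P1=1$. Lemma 2.1 shows that $H$ is self-adjoint and $P$ is trace class.

Let $c_0\le1$ be the constant of Lemma 2.3. For $k\ge1/c_0$, put $\Lambda=2k^2$, $S=e^{\Delta\Lambda}$ and

$$\Pi\equiv SP(I+SP)^{-1}=\Pi(H),\qquad \Pi(\lambda)=\frac1{1+e^{\Delta(\lambda-\Lambda)}}.$$

This operator approximates the spectral projection of $H$ on $[0,\Lambda]$, and it is a rational function of $P$ of degree one. Define

$$1^\circ\equiv1,\qquad\mu^\circ\equiv\Lambda x-\int_{-\Lambda}^{\Lambda}(I+e^{\Delta\nu}P)^{-1}x\,d\nu,$$

$$T_g(t)\equiv\Pi(0)^{1/2}\big\langle1,(e^{itx\Pi}-I)g^\circ\big\rangle\quad\text{for } g\in\{1,\mu\}.$$

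Here $\Pi(0)=S/(1+S)$ does not depend on the model.

Consider a second element of $\Sigma$, whose objects carry a tilde, and write $d=d(m,\tilde m)$. Let $\gamma=\beta+1$ when $g=1$, and $\gamma=\beta$ when $g=\mu$. We will prove that, for $|t|\le c_0k$,

$$|T_g(t)-\tilde T_{\tilde g}(t)|\le|t|\,e^{C\Delta k^3}\sqrt d, \tag{2.1}$$

$$\Big|T_g(t)-\int(e^{itx}-1)gf\,dx\Big|\le C|t|\,k^{-\beta-\gamma}. \tag{2.2}$$

Since $\Delta\ge\Delta_0$, the factor $e^{C\Delta k^3}$ can absorb constants, powers of $k$, and $e^{2k}$.

**Derivation of conclusion 1.** Extend all densities by zero, and write $\delta=e^{C\Delta k^3}\sqrt d$. Both models have $\int f=1$ and $\int\mu f=0$. Therefore (2.1) and (2.2) give

$$\Big|\int e^{itx}(gf-\tilde g\tilde f)\,dx\Big|\le C|t|(k^{-\beta-\gamma}+\delta),\qquad|t|\le c_0k .$$

The function $\sigma^2f$ vanishes at $\pm1$ and has derivative $2\mu f$. On the same range, the Fourier transform of $\sigma^2f-\tilde\sigma^2\tilde f$ is thus at most $C(k^{-2\beta}+\delta)$.

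On a neighborhood of $J$, the functions $f$ and $\sigma^2f$ are uniformly $C^{\beta+1}$, and $\mu f$ is uniformly $C^\beta$. All three are bounded in $L^1(\mathbb R)$. Convolution with $K_{c_0k}$ therefore changes the first two by $O(k^{-\beta-1})$ on $J$, and the third by $O(k^{-\beta})$. Fourier inversion of the convolved differences gives, on $J$,

$$|f-\tilde f|+|\sigma^2f-\tilde\sigma^2\tilde f|\le C(k^{-\beta-1}+k^{1-2\beta}+k^2\delta),$$

$$|\mu f-\tilde\mu\tilde f|\le C(k^{-\beta}+k^{2-2\beta}+k^2\delta).$$

Since $\beta\ge2$ and $f,\tilde f\ge c$ on $J$, we obtain the stability estimate

$$\sup_J|\mu-\tilde\mu|+k\sup_J|\sigma^2-\tilde\sigma^2|\le Ck^{-\beta}+e^{C\Delta k^3}\sqrt d. \tag{2.3}$$

Apply (2.3) to the true model and the fitted model. Then $d\le2d(\hat m,m)+n^{-1/2}$, so $\mathbb Ed\le Cn^{-1/2}$ by Lemma 2.2. Take $k=c(\log n/\Delta)^{1/3}$, with $c$ so small that the exponential in (2.3) is at most $n^{1/8}$.

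If $k\ge1/c_0$, the mean square of the right side of (2.3) is at most $C(k^{-2\beta}+n^{-1/4})\le Ck^{-2\beta}$, and $k\ge c/h_n$. If $k<1/c_0$, then $h_n\ge c$, and the bounds hold because $\Sigma$ is bounded. This proves conclusion 1.

**Derivation of conclusion 2.** Now let $k\ge2b$ be an integer. Put

$$w_\pm(\theta)=1\pm a\cos k\theta,\qquad a=ck^{-\beta-1}\le1/4.$$

Let $\theta^\pm$ be the stationary diffusion on $\mathbb R/2\pi\mathbb Z$ with generator

$$u\mapsto\frac{(w_\pm u')'}{2\kappa_\pm},$$

where either $\kappa_\pm=w_\pm$ (the drift pair) or $\kappa_\pm=1$ (the diffusion pair). It is reversible with density $\kappa_\pm/2\pi$. By Itô's formula, $X^\pm=\cos\theta^\pm$ is the stationary solution of (1.1) with

$$v_\pm=\frac{w_\pm}{\kappa_\pm},\qquad\mu_\pm=-\frac{w_\pm\cos\theta+w_\pm'\sin\theta}{2\kappa_\pm}.$$

We have $\|v_\pm-1\|_{\beta+1}+\|\mu_\pm+x/2\|_\beta\le Cak^{\beta+1}$. Both pairs therefore lie in $\Sigma$ when the constant in $a$ is small. At $x=\cos\theta$, the drift pair has $v_\pm=1$ and

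$$|\mu_+-\mu_-|\ge ak|\sin k\theta\,\sin\theta|,$$

and the diffusion pair has $|\sigma_+^2-\sigma_-^2|=2a|\cos k\theta|\sin^2\theta$.

Let $\mathrm{TV}_n$ be the total variation distance between the two laws of all $bn$ signs. For both pairs we will prove

$$\mathrm{TV}_n\le Cn\,e^{-c\Delta k^3}. \tag{2.4}$$

Thus $\mathrm{TV}_n\le1/2$ for $k\ge k_0\equiv\lceil C/h_n\rceil$, with $C$ large. Expanding $\sin\theta=\sin((k_0+1)\theta-k_0\theta)$ shows that some $k\in\{k_0,k_0+1\}$ has $|\sin k\theta|\ge|\sin\theta|/2$. It also shows that some such $k$ has $|\cos k\theta|\ge|\sin\theta|/2$.

With these choices, the separations at $x\in J$ are at least $ch_n^\beta$ and $ch_n^{\beta+1}$, respectively. The observations are functions of the signs, so the two-point bound (Tsybakov, 2009, Theorem 2.2) proves conclusion 2.

It remains to prove the three lemmas and Equations (2.1), (2.2) and (2.4).

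### 2.4.2 Preliminary lemmas

**Lemma 2.1** *The operator $H$ is self-adjoint with discrete spectrum $0=\lambda_0<\lambda_1\le\cdots$, and $\lambda_j\ge cj^2$. The function $\Phi(z)\equiv\sum_j\log(1+ze^{-\Delta\lambda_j})$ satisfies*

$$\Phi(e^y)\le C(1+y)\big(1+\sqrt{y/\Delta}\big),\qquad y\ge0. \tag{2.5}$$

**Proof:** Put $p=-\mu(1)/v(1)$ and $q=\mu(-1)/v(-1)$. Both lie in $[M^{-2},M^2]$. Since $\mu/v$ is Lipschitz,

$$\Big|\frac{2\mu}{\sigma^2}-\frac q{1+x}+\frac p{1-x}\Big|\le C.$$

Hence $f$ lies between constant multiples of $(1-x)^{p-1}(1+x)^{q-1}$, and $\sigma^2f$ vanishes at $\pm1$. For smooth functions, integration by parts gives $\langle u_1,Hu_2\rangle=\frac12\int\sigma^2\bar u_1'u_2'f$. Smooth functions form a core by Theorem 1.1, so $f$ is invariant and $H$ is self-adjoint.

The Rayleigh quotient of $H$ is at least a constant times that of the Jacobi operator with weight $(1-x)^{p-1}(1+x)^{q-1}$. That operator has the eigenvalues $j(j+p+q-1)\ge\min(1,p+q)j^2$. The min–max principle gives the first claim.

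For (2.5), consider first the indices with $c\Delta j^2\le2y$. There are at most $1+C\sqrt{y/\Delta}$ of them, and each contributes at most $1+y$. The other indices contribute at most $\sum_je^{-c\Delta j^2/2}\le C$. ■

**Lemma 2.2** $\mathbb E\,d(\hat m,m)\le Cn^{-1/2}$.

**Proof:** Let $e$ have length $N\le n/2$. Each product in $\hat m(e)$ has mean $m(e)$ and second moment at most $(1+\tau^2)^N$.

If two starting indices differ by $l\ge N$, Assumption 2.2 shows that the two products have the same covariance as the corresponding products of $X$'s. By the Markov property, this covariance is at most $e^{-\lambda_1\Delta(l-N+1)}$ in absolute value. Therefore

$$\mathbb E|\hat m(e)-m(e)|^2\le CN(1+\tau)^{2N}/n .$$

The same bound holds for $N>n/2$, because $|m(e)|\le1$. Summing over words gives $\mathbb E\,d(\hat m,m)\le Cn^{-1/2}\sum_N2^{-N}\sqrt N$. ■

**Lemma 2.3** *Let $Q$ be the spectral projection of $H$ on $(k^2,\infty)$. There is a constant $c_0\in(0,1]$ such that, for $k\ge1/c_0$, $|t|\le c_0k$ and $\gamma\in\{\beta,\beta+1\}$, every function $g$ satisfies*

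$$\|Q(e^{itx}g)\|\le Ck^{-\gamma}\|g\|_\gamma .$$

**Proof:** Fix $t$ and put $\omega=c_0k$. Let $\Theta\le1$ be the supremum of the left side over complex $g$ with $\|g\|_\gamma\le1$. For such a $g$, put $z=g_\omega'+itg_\omega$. Then

$$L(e^{itx}g_\omega)=e^{itx}\big[g_*+(\mu-\mu_\omega)z\big],$$

where

$$g_*=\tfrac12v\,(1-x^2)\big(g_\omega''+2itg_\omega'-t^2g_\omega\big)+\mu_\omega z .$$

By (1.3), (1.4) and $\gamma\ge2$, we have $\|z\|_\infty\le C\omega$, $\|z\|_\gamma\le C\omega^2$, $\|\mu_\omega\|_\infty\le C$ and $\|\mu_\omega\|_\gamma\le C\omega$. Using (1.2) to (1.4), we obtain

$$\|g_*\|_\gamma\le C_1\omega^2,\qquad\|(\mu-\mu_\omega)z\|_\infty\le C\omega^{1-\beta},$$

where $C_1$ does not depend on $c_0$.

Every smooth $u$ satisfies $\|Qu\|\le k^{-2}\|QLu\|$. Apply this to $u=e^{itx}g_\omega$, and bound $g-g_\omega$ by (1.4). Taking the supremum over $g$ gives

$$\Theta\le C\omega^{-\gamma}+C_1c_0^2\,\Theta+Ck^{-2}\omega^{1-\beta}.$$

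Choose $c_0$ with $C_1c_0^2\le1/2$. Since $\gamma\le\beta+1$, it follows that $\Theta\le Ck^{-\gamma}$. ■

### 2.4.3 Proof of Equation (2.1)

For $\chi\in\{1,x\}$, define

$$G(s_1,s_2,s_3)\equiv\big\langle1,\big(I-(s_1+s_2x)P\big)^{-1}(I-s_3P)^{-1}\chi\big\rangle,$$

$$D(s_1,s_2,s_3)\equiv\det\big(I-(s_1+s_2x)P\big)\det(I-s_3P).$$

The moments control $G$ near the origin. We will carry this control out to arguments of size $S$.

**Near the origin.** Expand both inverses in Neumann series. For $e\in\{0,1\}^N$ with $j$ ones, and for $l\ge0$, the monomial $s_1^{N-j}s_2^js_3^l$ receives the contribution

$$\langle1,x^{e_1}P\cdots x^{e_N}P\,P^l\chi\rangle=m(e,0,\dots,0,e').$$

The word on the right has $l$ inserted zeros, and its last letter is determined by $\chi=x^{e'}$. A word of length $N'$ arises from at most $N'\le2^{N'-1}$ pairs $(N,l)$. Hence

$$|G-\tilde G|\le d/\rho\qquad\text{when }\max_i|s_i|\le\rho/2. \tag{2.6}$$

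**Analytic continuation.** The singular values of $(s_1+s_2x)P$ are at most $(|s_1|+|s_2|)e^{-\Delta\lambda_j}$. By Theorem 1.2,

$$|D|,\ |DG|\le e^{2\Phi(2z)}\qquad\text{when }\max_i|s_i|\le z. \tag{2.7}$$

Fix a complex number $\xi$ with $|\xi|\le1/2$ and a real $U\in[0,S]$. The function

$$F(\zeta)\equiv\big[D\tilde D\,(G-\tilde G)\big](-\zeta S,\ \zeta\xi S,\ -\zeta U)$$

is entire. On the circle $|\zeta|=\rho/(2S)$, Equations (2.5) to (2.7) give $|F|\le Cd$. On the circle $|\zeta|=2S/\rho$, they give

$$|F|\le2e^{4\Phi(4S^2/\rho)}\le e^{C\Delta k^3},$$

because $\log(4S^2/\rho)\le C\Delta k^2$. The geometric mean of the two radii is 1. Hadamard's three-circles theorem yields

$$|F(1)|\le e^{C\Delta k^3}\sqrt d. \tag{2.8}$$

**Removing the determinants.** We have the factorization

$$I+SP-\xi SxP=(I-\xi x\Pi)(I+SP).$$

The eigenvalues $a_j$ of $x\Pi$ satisfy $|a_j|\le1$ and $\sum|a_j|\le\operatorname{tr}\Pi$. Therefore

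$$|\det(I-\xi x\Pi)|\ge\prod_j(1-|a_j|/2)\ge e^{-\operatorname{tr}\Pi}.$$

On the other hand,

$$\det(I+SP)=\prod_j\big(1-\Pi(\lambda_j)\big)^{-1}\ge e^{\operatorname{tr}\Pi},\qquad\det(I+UP)\ge1.$$

Thus $|D(-S,\xi S,-U)|\ge1$, and the same holds for $\tilde D$. So (2.8) also bounds $|G-\tilde G|$ at this point.

The factorization and $P1=1$ give

$$(1+S)\,G(-S,\xi S,-U)=\sum_{j\ge0}\xi^j\big\langle1,(x\Pi)^j(I+UP)^{-1}\chi\big\rangle .$$

By Cauchy's estimate on $|\xi|=1/2$, the $j$th coefficients of the two models differ by at most $2^je^{C\Delta k^3}\sqrt d$, uniformly in $U\in[0,S]$.

The functions $1^\circ$ and $\mu^\circ$ are combinations of the functions $(I+UP)^{-1}\chi$. The weights are the same in both models and have total mass at most $3\Lambda$. Hence $\langle1,(x\Pi)^jg^\circ\rangle$ obeys a bound of the same form. Multiply by $|t|^j/j!$, sum over $j\ge1$, and use $e^{2|t|}-1\le2|t|e^{2k}$. This proves (2.1). ■

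### 2.4.4 Proof of Equation (2.2)

Let $A=\Pi^{1/2}x\Pi^{1/2}$, which is bounded and self-adjoint. Since $A^j\Pi^{1/2}=\Pi^{1/2}(x\Pi)^j$, we have

$$T_g(t)=\big\langle1,(e^{itA}-I)\Pi^{1/2}g^\circ\big\rangle .$$

Put $R=I-\Pi^{1/2}$ and $|u|_*=\|R^{1/2}u\|$. Then $0\le R(\lambda)\le1$, and $R(\lambda)\le e^{-\Delta k^2}$ for $\lambda\le k^2$. Thus $|u|_*\le\|Qu\|+e^{-\Delta k^2/2}\|u\|$. For $|s|\le c_0k$, Lemma 2.3 now gives

$$|e^{isx}|_*+|xe^{isx}|_*\le Ck^{-\beta-1},\qquad|e^{isx}g|_*+|xe^{isx}g|_*\le Ck^{-\gamma}. \tag{2.9}$$

**Replacing $A$ by $x$.** The difference $V=A-x=-Rx-xR+RxR$ satisfies

$$\|Vu\|\le|xu|_*+2|u|_*,\qquad|\langle u_1,Vu_2\rangle|\le\big(|u_1|_*+|xu_1|_*\big)\big(|u_2|_*+|xu_2|_*\big). \tag{2.10}$$

Duhamel's formula reads

$$e^{itA}-e^{itx}=i\int_0^te^{i(t-s)A}\,V\,e^{isx}\,ds.$$

Let $\alpha_t=e^{-itA}1$. Since $e^{itA}$ is unitary, Duhamel's formula with (2.9) and (2.10) shows that

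$$\|\alpha_t-e^{-itx}\|\le C|t|k^{-\beta-1}. \tag{2.11}$$

A second application gives

$$\langle1,(e^{itA}-e^{itx})g\rangle=i\int_0^t\langle\alpha_{t-s},Ve^{isx}g\rangle\,ds .$$

Split $\alpha_{t-s}$ into $e^{-i(t-s)x}$ and a remainder. By the second bound in (2.10), the first part contributes at most $Ck^{-\beta-1-\gamma}$ to the integrand. By (2.11) and the first bound in (2.10), the remainder contributes at most $C|t|k^{-\beta-1-\gamma}$. As $|t|\le k$,

$$|\langle1,(e^{itA}-e^{itx})g\rangle|\le C|t|k^{-\beta-\gamma}. \tag{2.12}$$

**Replacing $\Pi^{1/2}g^\circ$ by $g$.** We claim that

$$\Pi^{1/2}g^\circ=g-RBg \tag{2.13}$$

for a function $B$ of $H$ with $0\le B\le5$. For $g=1$, take $B=I$.

For $g=\mu$, the identity $Hx=-\mu$ gives $\mu^\circ=\mu+\psi(H)x$, where

$$\psi(\lambda)=\lambda+\Lambda-\int_{-\Lambda}^\Lambda\frac{d\nu}{1+e^{\Delta(\nu-\lambda)}} .$$

We have $\psi(0)=0$ and

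$$0\le\psi'(\lambda)=\frac1{1+e^{\Delta(\Lambda+\lambda)}}+\frac1{1+e^{\Delta(\Lambda-\lambda)}}\le2\big(1-\Pi(\lambda)\big)\le4R(\lambda).$$

Because $R(\lambda)$ is increasing, $0\le\psi(\lambda)\le4\lambda R(\lambda)$. Hence (2.13) holds with $B(0)=1$ and

$$B(\lambda)=1+\frac{\Pi(\lambda)^{1/2}\psi(\lambda)}{\lambda R(\lambda)}\qquad(\lambda>0).$$

Next, $e^{-itx}-1=-i\int_0^txe^{-isx}\,ds$. Together with (2.9) and (2.11), this gives $|\alpha_t-1|_*\le C|t|k^{-\beta-1}$. By (2.13),

$$\big|\langle1,(e^{itA}-I)(\Pi^{1/2}g^\circ-g)\rangle\big|=|\langle\alpha_t-1,RBg\rangle|\le5|\alpha_t-1|_*|g|_*\le C|t|k^{-\beta-1-\gamma}.$$

Adding this bound to (2.12) proves (2.2). ■

### 2.4.5 Proof of Equation (2.4)

**Finite windows.** For integers $l_1,\dots,l_N$ with $|l_i|\le b$, let

$$\phi_\pm(l)\equiv\mathbb E\exp\Big(i\sum_{j=1}^Nl_j\theta^\pm_{j\Delta}\Big)=\big\langle1,\ e^{il_1\theta}P_\pm e^{il_2\theta}\cdots P_\pm e^{il_N\theta}\big\rangle .$$

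Here $P_\pm$ is the transition operator of $\theta^\pm$ over time $\Delta$, and the inner product is that of $L^2(\kappa_\pm d\theta/2\pi)$.

Rotation by $2\pi/k$ is unitary on this space and commutes with $P_\pm$. Its eigenspaces

$$\mathcal H_j=\overline{\operatorname{span}}\{e^{il\theta}:l\equiv j\bmod k\}$$

are therefore orthogonal and invariant under $P_\pm$. Multiplication by $e^{il\theta}$ maps $\mathcal H_j$ isometrically onto $\mathcal H_{j+l}$.

Since $w_\pm\ge1/2$ and $\kappa_\pm\le3/2$, Parseval's identity gives

$$\frac{\int w_\pm|u'|^2}{2\int\kappa_\pm|u|^2}\ge\frac{\operatorname{dist}(j,k\mathbb Z)^2}6$$

for nonzero $u\in\mathcal H_j$ in the form domain. Thus $P_\pm$ has norm at most $e^{-\Delta k^2/96}$ on $\mathcal H_j$ whenever $k/4\le|j|\le3k/4$.

Let $n_j=l_j+\dots+l_N$. In the expression for $\phi_\pm(l)$, the operator $P_\pm$ acts successively on $\mathcal H_{n_N},\dots,\mathcal H_{n_2}$. There are three cases.

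1. If $n_1\notin k\mathbb Z$, then $\phi_\pm(l)=0$ by orthogonality.
2. If $n_1=0$, then $\phi_+(l)=\phi_-(l)$, because $\theta^-$ has the law of $\theta^++\pi/k$.
3. Otherwise $|n_1|\ge k$. The sequence $0,n_N,\dots,n_1$ has steps of size at most $b$. So at least $\lfloor k/(2b)\rfloor\ge k/(4b)$ of its terms have absolute value in $[k/4,3k/4]$. Hence $|\phi_\pm(l)|\le e^{-c_1\Delta k^3}$, where $c_1=1/(384b)$.

In every case, $|\phi_+(l)-\phi_-(l)|\le2e^{-c_1\Delta k^3}$.

A pattern $(y_{jr})$ of signs at $N$ consecutive times has probability

$$\mathbb E\prod_{j=1}^N\prod_{r=1}^b\frac{1+y_{jr}\cos\theta^\pm_{j\Delta}}2>0.$$

The Fourier coefficients of each factor have total modulus 1. This probability is thus a combination of the $\phi_\pm(l)$ with coefficients of total modulus at most 1, and the coefficients are the same under both hypotheses. Summing over the $2^{bN}$ patterns gives

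$$\mathrm{TV}_N\le2^{bN}e^{-c_1\Delta k^3}. \tag{2.14}$$

**The whole sample.** In the coordinate $y=\int_0^\theta\kappa_\pm$, the circle still has length $2\pi$, and the generator is $\frac12\partial_y(w_\pm\kappa_\pm\partial_y)$. Its coefficient $w_\pm\kappa_\pm$ lies in $[1/4,9/4]$.

Aronson (1967) gives upper and lower Gaussian bounds for the heat kernel of such an operator on the line, with constants depending only on these ellipticity bounds. After periodization, the transition density at time $\Delta_0$ lies in $[c,1/c]$, uniformly in $k$. By the Chapman–Kolmogorov equation, the same holds at every time $\Delta\ge\Delta_0$.

Replacing the conditional laws one at a time bounds $\mathrm{TV}_n$ by a sum of $n$ terms. The $j$th term is the expected distance, under the hypothesis $+$, between the two conditional laws of the signs at time $j$ given all earlier signs.

By Lemma 1.1, conditioning only on the last $N$ observation times changes each of these laws by at most $(1-c^2)^N$. The expected distance between the two resulting conditional laws is at most $\mathrm{TV}_{N+1}+\mathrm{TV}_N\le2\,\mathrm{TV}_{N+1}$. For $j\le N+1$, this last bound applies directly. Therefore

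$$\mathrm{TV}_n\le2n\big[(1-c^2)^N+\mathrm{TV}_{N+1}\big].$$

Take $N=\lfloor c_1\Delta k^3/(2b)\rfloor$. By (2.14), $\mathrm{TV}_{N+1}\le2^be^{-c_1\Delta k^3/2}$, and the first term in brackets is also at most $Ce^{-c\Delta k^3}$. This proves (2.4) and completes the proof of Theorem 2.1. ■

# Chapter 3. Conclusion

For the diffusions of Assumption 2.1, conditionally independent and unbiased measurements of bounded variance suffice to estimate both coefficients at a fixed sampling interval. One bit per observation is enough. The best resolution that can be guaranteed is of order $(1+\Delta^{-1}\log n)^{-1/3}$, and binomial sampling is a least favorable error mechanism at the level of rates.

Several questions remain. We have not determined the minimax rate when the errors are also independent of the path, as in Lee (2014); for that subclass we prove only the upper bound. Our proof uses the boundedness of the state and the quadratic growth of the eigenvalues, so it does not give the rate on the real line. Finally, the estimator uses $\beta$, $M$ and $\tau$ and is defined by an infinite-dimensional minimization. We have not studied its computation or its finite-sample performance.
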